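\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\newtheorem{proposition}{\sc Proposition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\ph}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Null controls of minimal $L^2$-norm for the linear heat equation can be unbounded}}
\author{Claude}
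\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the behavior, near the final time $T$, of the distributed null control of minimal $L^2$-norm for the heat equation. This control is the object of many numerical methods, among them the mixed formulation of [M\"unch \& Souza, A mixed formulation for the direct approximation of $L^2$-weighted controls for the linear heat equation, 2016], and computations have long shown that it oscillates. We prove that in every dimension $N\geq2$ it can also blow up. We assume that the control region surrounds an uncontrolled hole lying between a ball and a slab tangent to the ball, with conditions on the curvatures at the two contact points. Every ellipsoid with a unique shortest axis is admissible. For all $T>0$ and all initial data outside a proper closed subspace, the amplitude of the control near these two points grows at least like $(T-t)^{-\Gamma}$, and the control is not in $L^p$ for $p\geq 2+2/\Gamma$. The exponent is explicit: for an ellipse of eccentricity $e\in(0,1)$, it is $\Gamma=\frac1{2\pi}\arcsin\big(4e^2(1-e^2)\big)$. Positive Lipschitz weights independent of time are allowed. The proof detects, inside the control, a beam attached to a stable billiard orbit of the hole.
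\end{abstract}

\vskip 0.25cm
\noindent
\textbf{Mathematics Subject Classification (2020)-} 93B05, 35K05, 49N60, 35B44, 30H10

\tableofcontents

\section{Introduction. The null control of minimal norm}
\label{sec:intro}

Throughout, $\Om$ is a bounded domain of $\R^N$ with $C^2$ boundary, $\om$ is a nonempty open subset of $\Om$ and $T>0$. We write $Q_T=\Om\times(0,T)$, $q_T=\om\times(0,T)$ and $\Sigma_T=\partial\Om\times(0,T)$, and we consider the controlled heat equation
\begin{equation}\label{eq:heat}
\left\{
\begin{array}{lll}
y_t-\Delta y=v\,1_\om & \textrm{in} & Q_T,\\
y=0 & \textrm{on} & \Sigma_T,\\
y(\cdot,0)=y_0 & \textrm{in} & \Om.
\end{array}
\right.
\end{equation}
By the theorems of Lebeau and Robbiano \cite{LR} and of Fursikov and Imanuvilov \cite{FI}, every $y_0\in L^2(\Om)$ has a null control, that is, a function $v\in L^2(q_T)$ for which $y(\cdot,T)=0$. It even has bounded null controls \cite{FCZ}. The usual way to select one control is the extremal problem
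\begin{equation}\label{eq:P}
\left\{
\begin{array}{l}
\displaystyle \hbox{Minimize }\ J(v):=\frac12\iint_{q_T}\rho_0^2|v|^2\,dx\,dt\\
\noalign{\smallskip}
\hbox{Subject to \eqref{eq:heat} and }\ y(\cdot,T)=0.
\end{array}
\right.
\end{equation}
In this paper the weight $\rho_0=\rho_0(x)$ is positive and Lipschitz on $\overline\Om$ and does not depend on time. The main case is $\rho_0=1$, which gives the control of the Hilbert Uniqueness Method.

The minimizer is $v=\rho_0^{-2}\ph|_{q_T}$, where $\ph$ solves the backward heat equation. It is therefore bounded on $\om\times(0,T-\tau)$ for each $\tau>0$. The final value of $\ph$, however, is only known to lie in an abstract completion $\mathcal H$ of $L^2(\Om)$, and this gives no pointwise bound on $v$ as $t\to T^-$.

Computations going back to Carthel, Glowinski and Lions \cite{CGL} show fast oscillations of $v$ near $T$; see also \cite{MZ,Boyer}. For the boundary control of the one-dimensional equation, Micu and Zuazua \cite{MiZ} found regular data for which $\ph(\cdot,T)$ is in no Sobolev space of negative order, and Ben Belgacem and Kaber \cite{BK} studied the degree of ill-posedness. The methods of \cite{FCM,FCMS} avoid the singularity by means of weights which blow up at $T$. M\"unch and Souza \cite{MS} approach \eqref{eq:P} directly, through a mixed formulation whose unknowns are the adjoint state and the controlled state. Much has also been learned about the reachable space, which is the dual of $\mathcal H$. For boundary controls on an interval it is a Bergman space \cite{HKT,HO}, and results in several dimensions are given in \cite{SW,ETS}. These works do not describe the optimal control near $T$. In particular, we know of no result which decides whether it is bounded when $N\geq2$ and $\overline\om\neq\overline\Om$. For the wave equation, by comparison, the optimal control has the regularity of the data once smooth cut-off functions are used \cite{DL,EZ}.

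We show that the optimal control of the heat equation can be unbounded, even if $\om$ is a smooth neighborhood of the whole boundary. Suppose for instance that $N=2$ and $\om=\Om\setminus\overline D$, where $D\Subset\Om$ is an ellipse with semi-axes $a<b$. Then, for all $y_0$ outside a proper closed subspace of $L^2(\Om)$ and all small $\tau$,
\[
\|v\|_{L^\infty(\om\times(T-2\tau,T-\tau))}\geq c\,\tau^{-\Gamma},\qquad
\Gamma=\frac1{2\pi}\arcsin\frac{4a^2(b^2-a^2)}{b^4}.
\]
This growth takes place at the two ends of the minor axis. For $b=\sqrt2\,a$ one finds $\Gamma=1/4$ and $v\notin L^{10}(q_T)$. Theorem \ref{th:main} gives the result in any dimension $N\geq 2$, for holes $D$ placed between a ball and a slab and subject to curvature conditions. It is a lower bound; we do not prove a matching pointwise upper bound.

As in \cite{MS}, we treat the state and the adjoint state as two unknowns of equal standing. The mechanism can be seen on the functions
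\[
s^{-1/2}\exp\Big(\frac{(x_N+ia)^2}{4s}\Big),\qquad
s^{-N/2}\exp\Big(-\frac{|x'|^2+(x_N-ia)^2}{4s}\Big),
\]
where $s=T-t$ and $x=(x',x_N)$. The first is a complex plane wave. It solves the heat equation and tends to zero in the slab $|x_N|<a$. The second is a complex point source. It solves the backward equation and tends to zero outside the ball $|x|\leq a$. At the points $(0,\pm a)$ neither decays, and both oscillate like $\exp(\pm ia^2/2s)$. We superpose functions of each kind so that they match on $\partial D$ near these points. The matching forces the superposition to contract as $t\to T^-$, at a rate fixed by the curvatures. A Hardy space argument then shows that the optimal control has a component along this contracting beam.

Several of the tools are classical. The description of the kernel of a control map by an inner function comes from realization theory \cite{Fuhrmann}, and its scalar form underlies the moment method \cite{Schwartz,FR}. Beams along a stable two-periodic billiard orbit go back to \cite{KR,KL}, and complex point sources to \cite{Deschamps}. The continuation of heat kernels to complex points is used for reachable states in \cite{SW,ETS}. From the theory of corner singularities \cite{KMR} we borrow two ideas: to detect a singularity by pairing with a dual singular solution, and to absorb resonances by logarithms.

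The plan is the following. Section \ref{sec:result} states the result. Section \ref{sec:freq} describes the optimal control at high time frequencies for an arbitrary $\om$ (Proposition \ref{prop:asym}) and gives a criterion for a given profile to occur in it (Proposition \ref{prop:match}). Section \ref{sec:beam} constructs such a profile, and Section \ref{sec:proof} returns to the time variable. Section \ref{sec:concl} lists open questions. The Appendix contains the computation which produces the exponent.

\section{Control of minimal weighted $L^2$-norm: the blow-up result}
\label{sec:result}

Let $N\geq2$ and $n:=N-1$. We make three assumptions on the control region.

\begin{itemize}
\item[(H1)] There are an open set $D$ of class $C^\infty$ and an open set $\mathcal O$ such that $\overline D\subset\mathcal O\subset\Om$ and $\om\cap\mathcal O=\mathcal O\setminus\overline D$.

\item[(H2)] In suitable orthonormal coordinates $x=(x',x_N)$, and for some $a>0$, the points $P_\pm:=(0,\pm a)$ lie on $\partial D$ and
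\[
\{|x|\leq a\}\setminus\{P_+,P_-\}\subset D,\qquad
\overline D\setminus\{P_+,P_-\}\subset\{|x_N|<a\}.
\]

\item[(H3)] In the same coordinates, $D$ is given near $P_\pm$ by $\pm x_N<h_\pm(x')$, where
\[
h_\pm(x')=a-\frac12\sum_{j=1}^n\kappa_j^\pm x_j^2+O(|x'|^3),\qquad 0<a\kappa_j^\pm<1.
\]
For each $j$, the numbers $g_j^\pm:=1-2a\kappa_j^\pm$ satisfy either $g_j^+g_j^->0$ or $g_j^+=g_j^-=0$.
\end{itemize}

The $g_j^\pm$ are the usual parameters of a resonator with two mirrors, and $0<g_j^+g_j^-<1$ is the stability condition for the billiard orbit $[P_-,P_+]$; see \cite{KL}. We define
\begin{equation}\label{eq:gamma}
\gamma_j:=\frac1{2\pi}\arcsin\big(1-g_j^+g_j^-\big)\in\Big(0,\frac14\Big],\qquad
\Gamma:=\sum_{j=1}^n\gamma_j,\qquad \gamma_0:=\min_j\gamma_j .
\end{equation}

\begin{theorem}\label{th:main}
Assume \textup{(H1)--(H3)}. Let $T>0$ and let $\rho_0=\rho_0(x)$ be positive and Lipschitz on $\overline\Om$. There is a closed subspace $\mathcal N\neq L^2(\Om)$ of $L^2(\Om)$ such that, for every $y_0\in L^2(\Om)\setminus\mathcal N$, the solution $v$ of \eqref{eq:P} has the following properties.
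\begin{enumerate}
\item[(i)] For every neighborhood $\mathcal U$ of $P_+$ or of $P_-$, there are $c,\tau_0>0$ such that
\begin{equation}\label{eq:main}
\|v\|_{L^p((\om\cap\,\mathcal U)\times(T-2\tau,T-\tau))}\geq c\,\tau^{-\Gamma+2(1+\Gamma)/p},
\qquad 0<\tau<\tau_0,\quad 2\leq p\leq\infty .
\end{equation}
\item[(ii)] The control $v$ does not belong to $L^p(q_T)$ for $2+2/\Gamma\leq p\leq\infty$.
\item[(iii)] There is $c>0$ such that
\[
\|v-\tilde v\|_{L^2(q_T)}\geq c\,\big(1+\|\tilde v\|_{L^\infty(q_T)}\big)^{-1/\Gamma}\qquad\forall\,\tilde v\in L^\infty(q_T).
\]
\end{enumerate}
\end{theorem}

The admissible data form an open dense set. This set contains functions of $C_c^\infty(\Om)$ and at least one Dirichlet eigenfunction, so the blow-up is not caused by rough data.

\begin{remark}\label{rem:examples}\rm
An ellipsoid with semi-axes $a_1,\dots,a_n$ and $a<\min_j a_j$ satisfies (H2) and (H3), with $g_j^\pm=1-2a^2/a_j^2$. So does any smooth centrally symmetric convex body of positive curvature whose shortest diameter is unique and nondegenerate. In the plane, the assumptions with $g_1^+g_1^->0$ persist under smooth $C^2$-small perturbations of $\partial D$, symmetric or not, because $[P_-,P_+]$ is a nondegenerate critical chord.

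Nothing is required of $\om$ away from $D$, and $\Gamma$ is invariant under dilations. Thus $\om$ may be a small thin shell, or all of $\Om\setminus\overline D$. Any control region satisfies the assumptions after an arbitrarily small closed ellipsoid of the above type has been removed from it.
\end{remark}

\begin{remark}\rm
By (iii), any bounded approximation $v_h$ of $v$, whatever the numerical method, satisfies $1+\|v_h\|_{L^\infty}\geq c\|v-v_h\|_{L^2}^{-\Gamma}$. Also, a constraint $|v|\leq M$ added to \eqref{eq:P} is active however large $M$ is. Since $J(\tilde v)-J(v)=J(\tilde v-v)$ for every null control $\tilde v$, this constraint raises the cost by at least $c(1+M)^{-2/\Gamma}$.
\end{remark}

\section{Reformulation in the frequency variable}
\label{sec:freq}

Assumptions (H1)--(H3) are not used in this section. All spaces are complex, and inner products are linear in the first argument.

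Let $A=-\Delta$ with domain $D(A)=H^2(\Om)\cap H^1_0(\Om)$, and let $(\phi_j)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\mu_j>0$. Let $U$ be $L^2(\om)$ with the inner product $\int_\om\rho_0^2f\overline g\,dx$, and let $B:U\to L^2(\Om)$ be the extension by zero. We use the reversed time $s=T-t$, and functions of $s$ are extended by zero to $\R$. Put
\[
\cJ f:=\int_0^\infty e^{-sA}Bf(s)\,ds\quad\hbox{for } f\in L^2(0,\infty;U),\qquad Z:=\ker\cJ .
\]
Then $v$ is a null control if and only if $\cJ[v(T-\cdot)]=-e^{-TA}y_0$. The results of \cite{LR,FI} state that, for every $\tau>0$,
\begin{equation}\label{eq:obs}
\|e^{-\tau A}\phi\|^2\leq C_\tau\int_0^\tau\|B^*e^{-sA}\phi\|_U^2\,ds\qquad\forall\phi\in L^2(\Om).
\end{equation}
Equivalently, there is a bounded operator $\mathcal K_\tau:L^2(\Om)\to L^2(0,\tau;U)$ with $\cJ\mathcal K_\tau=e^{-\tau A}$.

The orthogonal complement $Z^\perp$ of $Z$ in $L^2(0,\infty;U)$ is the closure of the set of functions $B^*e^{-sA}\phi$. By \eqref{eq:obs}, an element of $Z^\perp$ has the form $B^*e^{-(s-\tau)A}\phi_\tau$ on each interval $(\tau,\infty)$. It is therefore real-analytic in $s>0$.

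We write $\C_+=\{\re z>0\}$ and $\hat f(z)=\int e^{-zs}f(s)\,ds$. The Hardy space $H^2(U)$ consists of the transforms of the elements of $L^2(0,\infty;U)$, and we identify it with a subspace of $L^2(i\R;U)$. We use three classical facts about functions with values in separable Hilbert spaces.

\begin{itemize}
\item[(F1)] (Beurling--Lax--Halmos; see \cite{RR}.) Let $Z$ be a closed subspace of $L^2(0,\infty;U)$ invariant under right translations. Then $\hat Z=\Theta H^2(E)$ for a separable Hilbert space $E$ and a bounded holomorphic function $\Theta$ on $\C_+$, whose values are operators from $E$ to $U$ and whose boundary values are isometries almost everywhere.

\item[(F2)] (Phragm\'en--Lindel\"of.) A holomorphic or antiholomorphic function on $\C_+$ which is $O(e^{C|z|^{1/2}})$ and has essentially bounded boundary values is bounded.

\item[(F3)] (Weighted Riesz theorem \cite{HMW}.) Let $|q|<1$ and $L^2_q:=L^2(i\R,|1+z|^q|dz|;E)$. The Riesz projection is bounded on $L_q^2$. Hence every element of $L^2_q$ is a sum $\Delta_1+\Delta_2$ with $(1+z)^{q/2}\Delta_1\in H^2(E)$ and $(1-z)^{q/2}\Delta_2\in H^2(E)^\perp$.
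\end{itemize}

\subsection{The controls which leave the final state unchanged}

The space $Z$ is closed and invariant under right translations, and
\begin{equation}\label{eq:Z}
f\in Z\iff (B\hat f(\mu_j),\phi_j)=0\quad\hbox{for all } j.
\end{equation}
From now on, $E$ and $\Theta$ are given by (F1) for this space.

\begin{lemma}\label{lem:theta}
The operator $\Theta(z)$ is unitary for almost every $z\in i\R$. The function $M(z):=(A-z)^{-1}B\Theta(z)$ extends holomorphically to $\C_+$, and $\|M(z)\|_{E\to D(A)}\leq C(1+|z|)$.
\end{lemma}

\begin{proof}
Multiplication by $\Theta$ defines an isometry $\cT:L^2(\R;E)\to L^2(\R;U)$ which commutes with translations. Its range is closed and contains every translate of $Z$. Let $f\in L^2(\R;U)$ have compact support and put $f_\tau:=f(\cdot-\tau)$. For large $\tau$ we have $\cJ f_\tau=e^{-A}\cJ f_{\tau-1}$, so that $f_\tau-\mathcal K_1\cJ f_{\tau-1}\in Z$. Since $\cJ f_{\tau-1}\to0$, the function $f$ is in the range of $\cT$. Thus $\cT$ is unitary, and $\Theta\Theta^*=I$ almost everywhere.

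Let $\be\in E$. Since $\Theta\be/(1+z)\in\hat Z$, \eqref{eq:Z} shows that $(B\Theta(z)\be,\phi_j)/(\mu_j-z)$ is holomorphic and bounded in $\C_+$. These are the coefficients of $M(z)\be$ in the basis $(\phi_j)$. The partial sums of the expansion have norm at most $C\|\be\|$ on $i\R$, uniformly in the number of terms, and hence also in $\C_+$. So $M(z)\be$ is holomorphic and bounded in $L^2(\Om)$. The identity $AM=zM+B\Theta$ gives the bound in $D(A)$.
\end{proof}

\subsection{The optimal control at high frequencies}

\begin{proposition}\label{prop:asym}
Let $v$ solve \eqref{eq:P}. The function $v(T-\cdot)$ is the restriction to $(0,T)$ of a unique $V\in Z^\perp$. There is a bounded linear operator $\cS:L^2(\Om)\to E$, with dense range, such that
\begin{equation}\label{eq:asym}
z\hat V(z)-\Theta(z)\cS y_0\in L^2(i\R;U)\qquad\forall y_0\in L^2(\Om).
\end{equation}
\end{proposition}

\begin{proof}
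\emph{Extension of the control.} Let $\mathcal P\geq0$ be the bounded operator defined by $(\mathcal Py_0,y_0')=(v,v')_{L^2(0,T;U)}$, where $v'$ is the optimal control for $y_0'$. By optimality, $v(T-\cdot)$ is the limit in $L^2(0,T;U)$ of a sequence $B^*e^{-sA}\phi^{(m)}$. By \eqref{eq:obs}, the sequence $e^{-TA}\phi^{(m)}$ converges. Its limit is $-\mathcal Py_0$, because
\[
(v,v')=\lim_m\big(\phi^{(m)},\cJ[v'(T-\cdot)]\big)=-\lim_m\,(e^{-TA}\phi^{(m)},y_0').
\]
Hence $B^*e^{-sA}\phi^{(m)}$ converges in $L^2(0,\infty;U)$ to an extension $V\in Z^\perp$, which is unique by analyticity. It equals $-B^*e^{-(s-T)A}\mathcal Py_0$ for $s>T$, so that
\begin{equation}\label{eq:y1}
\cJ V=-e^{-TA}y_1,\qquad y_1:=(I+\cJ\cJ^*\mathcal P)y_0 .
\end{equation}
The map $y_0\mapsto y_1$ is an isomorphism, since $I+\mathcal P^{1/2}\cJ\cJ^*\mathcal P^{1/2}$ is invertible.

\emph{Definition of $\cS$.} Choose $\psi\in C_c^\infty(0,T/2)$ with integral one, and put
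\[
f(s):=-\int\psi(\sigma)\big[\mathcal K_{T/2}\,e^{-(T/2-\sigma)A}y_1\big](s-\sigma)\,d\sigma .
\]
The map $\sigma\mapsto\psi(\sigma)e^{-(T/2-\sigma)A}y_1$ is smooth and compactly supported. An integration by parts in $\sigma$ gives $\|f\|_{H^1}\leq C\|y_0\|$, and we have
\begin{equation}\label{eq:f}
f\in H^1(\R;U),\qquad\supp f\subset[0,\infty),\qquad\cJ f=\cJ V .
\end{equation}
Now let $f$ be any function satisfying \eqref{eq:f}, and put $\tilde f:=\cT^*f\in H^1(\R;E)$. The operator $\cT$ maps $L^2(0,\infty;E)$ onto $Z$. Since $V\perp Z$ and $V-f\in Z$, we get $\cT^*V=1_{\{s<0\}}\tilde f$. Therefore $\cS y_0:=-\tilde f(0)$ does not depend on the choice of $f$, and $\cS$ is linear and bounded. Moreover, $z\Theta^*\hat V+\tilde f(0)$ is the transform of $1_{\{s<0\}}\tilde f'\in L^2(\R;E)$. This proves \eqref{eq:asym}.

\emph{Density of the range.} Let $\be$ be orthogonal to the range of $\cS$. Let $\Upsilon$ be the $U$-valued tempered distribution whose transform is $\Theta\be$. Then
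\begin{equation}\label{eq:ups}
\Upsilon=(1+\partial_s)\cT\big(e^{-s}1_{\{s>0\}}\be\big)=(1-\partial_s)\cT\big(e^{s}1_{\{s<0\}}\be\big).
\end{equation}
The first expression shows that $\Upsilon=0$ for $s<0$. The function $\cT(e^{s}1_{\{s<0\}}\be)$ is orthogonal to $Z$, so the second expression shows that $\Upsilon$ is analytic for $s>0$.

If $f\in C_c^\infty((T,\infty);U)$, then $\cJ f$ is in the range of $e^{-TA}$. By \eqref{eq:y1}, $f$ satisfies \eqref{eq:f} for some $y_0$. Hence $0=(\tilde f(0),\be)=\frac1{2\pi}\int_{i\R}(\hat f,\Theta\be)\,|dz|$. This means that $\Upsilon=0$ for $s>T$, and then for $s>0$ by analyticity. So $\Upsilon$ is supported at the origin. Its transform $\Theta\be$ is bounded, and is therefore a constant $f_0\in U$. By \eqref{eq:Z}, $(Bf_0,\phi_j)=0$ for all $j$. Thus $f_0=0$ and $\be=0$.
\end{proof}

\subsection{A matching principle for the primal and the dual variable}

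The function $\Theta$ is not explicit. The next result identifies $\Theta(z)\be$, for one vector $\be$, from an approximate solution of the optimality system. In the statement, $W$ plays the role of the state and $F$ is its control, while $\Psi$ plays the role of the observed adjoint state.

\begin{proposition}\label{prop:match}
For $z\in\overline{\C_+}$, let $W(z)\in D(A)$ and let $\cL(z)$ be a bounded linear form on $D(A)$. Assume that $W$ and $\cL$ are continuous on $\overline{\C_+}$, holomorphic in $\C_+$, and of norm $O(e^{C|z|^{1/2}})$. Assume that $(A-z)W(z)=BF(z)$ with $F(z)\in U$. For $z\in i\R$, define $\Psi(z)\in U$ by
\begin{equation}\label{eq:Psi}
(f,\Psi(z))_U=\cL(z)(A-z)^{-1}Bf\qquad\forall f\in U.
\end{equation}
Suppose that there are continuous functions $\Phi_\pm:[\xi_0,\infty)\to U$, $\xi_0>0$, with $\|\Phi_\pm(\xi)\|\asymp1$ and
\begin{equation}\label{eq:match}
F(\mp i\xi)=c_1^\pm\xi^{b_1}\big(\Phi_\pm(\xi)+O(\xi^{-\eps})\big),\qquad
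\Psi(\mp i\xi)=c_2^\pm\xi^{b_2}\big(\Phi_\pm(\xi)+O(\xi^{-\eps})\big)
\end{equation}
in $U$, where $b_1,b_2\in\R$, $\eps\in(0,1)$ and $c_1^\pm,c_2^\pm\in\C\setminus\{0\}$. Then there are $\be\in E\setminus\{0\}$, $\vartheta\in\R$ and $C_\pm\in\C\setminus\{0\}$ such that
\begin{equation}\label{eq:limit}
\int_{\xi_0}^\infty\big\|\Theta(\mp i\xi)^*\Phi_\pm(\xi)-C_\pm\xi^{i\vartheta}\be\big\|^2\,\frac{d\xi}\xi<\infty .
\end{equation}
\end{proposition}

\begin{proof}
Choose $\alpha\in\C$ and $C_0\neq0$ such that, for both signs,
\[
c_1^\pm e^{\mp i\pi(\alpha-b_1)/2}=C_0\,c_2^\pm e^{\pm i\pi(\alpha-b_2)/2}=:1/C_\pm .
\]
The quotient of the two equations only prescribes $e^{2i\pi\alpha}$, so we may require $-1<\re\alpha\leq0$. On $i\R$, put
\[
H_1:=(1+z)^{\alpha-b_1}\Theta^*F,\qquad H_2:=C_0(1+\bar z)^{\alpha-b_2}\Theta^*\Psi .
\]
These functions are bounded, and \eqref{eq:match} gives
\begin{equation}\label{eq:Hm}
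H_m(\mp i\xi)=C_\pm^{-1}\xi^\alpha\big(\Theta^*\Phi_\pm+O(\xi^{-\eps})\big),\qquad m=1,2 .
\end{equation}

By (F2), $(1+z)^{\alpha-b_1}F$ is bounded in $\C_+$. Also $(BF(\mu_j),\phi_j)=((A-\mu_j)W(\mu_j),\phi_j)=0$. By \eqref{eq:Z}, $(1+z)^{\alpha-b_1-1}F\in\hat Z$, that is,
\[
H_1/(1+z)\in H^2(E).
\]
Next, define $G(z)\in E$ by $(\be',G(z))=\cL(z)M(z)\be'$ for all $\be'\in E$. By Lemma \ref{lem:theta}, $G$ is antiholomorphic in $\C_+$ and is $O(e^{C|z|^{1/2}})$. By \eqref{eq:Psi}, its boundary values are $\Theta^*\Psi$. So (F2) shows that $H_2$ has a bounded antiholomorphic extension. Since $1+\bar z=1-z$ on $i\R$, this gives
\[
H_2/(1-z)\in H^2(E)^\perp .
\]

Let $q:=-1-2\re\alpha+\eps'$ with $0<\eps'<\min(2\eps,2+2\re\alpha)$, so that $|q|<1$. By \eqref{eq:Hm}, $H_1-H_2\in L^2_q$. Write $H_1-H_2=\Delta_1+\Delta_2$ as in (F3), and put $H:=H_1-\Delta_1=H_2+\Delta_2$. Then $H/(1+z)\in H^2(E)$ and $H/(1-z)\perp H^2(E)$. The second property says that $H/(1+z)$ is orthogonal to $\frac{1-z}{1+z}H^2(E)$, the space of functions vanishing at $z=1$. Hence $H/(1+z)=\be/(1+z)$ for some $\be\in E$, and we have proved that
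\[
H_1-\be\in L^2_q .
\]
Now $\|H_1(\mp i\xi)\|\asymp\xi^{\re\alpha}$ for large $\xi$, so $H_1\notin L^2_q$. It follows that $\be\neq0$. If $\re\alpha$ were negative, $\|H_1-\be\|$ would tend to $\|\be\|$ at infinity, which is impossible because $q>-1$. Therefore $\alpha=-i\vartheta$ with $\vartheta\in\R$, and \eqref{eq:limit} follows from \eqref{eq:Hm}.
\end{proof}

\section{A concentrated solution of the optimality system}
\label{sec:beam}

We now assume (H1)--(H3) and construct $W$, $\cL$ and $\Phi_\pm$. After a parabolic change of scale, $a=1$. We write $k:=\sqrt z$ for the principal root and $e_N:=(0,\dots,0,1)$. The dot denotes the bilinear product on $\C^N$, and $\xi^{-\gamma}Y$ stands for $(\xi^{-\gamma_j}Y_j)_{j\leq n}$.

Upper signs refer to the half-axis $z=-i\xi$ and the point $P_+$. Lower signs refer to $z=i\xi$ and $P_-$. On these half-axes,
\[
z=\mp i\xi,\qquad\lambda:=\sqrt\xi,\qquad k=\lambda e^{\mp i\pi/4},\qquad \pm ik=\bar k .
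\]
Estimates are meant for large $\xi$ and are uniform in the parameter $Y\in[-1,1]^n$. The positive constants $c$, $C$ and $\eps$ may change from line to line.

Near $P_\pm$ we use the coordinates $(x',\nu)$ defined by $x_N=\pm(h_\pm(x')+\nu)$, and we set
\[
x_\pm(x'):=(x',\pm h_\pm(x'))\in\partial D,\qquad
\cC_\pm:=\{|x'|<\delta,\ 0<\nu<\delta\}\subset\om,\qquad\sigma_\pm:=\pm1+i .
\]
The number $\delta>0$ is small and depends only on the geometry.

\subsection{A holomorphic family of complex rays}

The first lemma provides complex lines $\zeta+\C\theta$ which depend holomorphically on $z$. For $z=\mp i\xi$ they meet $\partial D$, up to a small error, at a real point close to $P_\pm$. This is the step which determines the exponents $\gamma_j$. The proof is in the Appendix.

\begin{lemma}\label{lem:rays}
There are real polynomials $S_\pm(x',\ell)$ and real polynomial maps $X_\pm(r,\ell)\in\R^n$, with $x',r\in\R^n$ and $\ell\in\R$, of the form
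\[
\begin{aligned}
S_\pm&=1+\tfrac12\textstyle\sum_j\varsigma_j^\pm x_j^2+(\hbox{terms of degree}\geq3\hbox{ in }x'),\\
X_\pm&=(\beta_j^\pm r_j)_j+(\hbox{terms of degree}\geq2\hbox{ in }r),
\end{aligned}
\]
with constants $\varsigma_j^\pm\in\R$ and $\beta_j^\pm\in\R\setminus\{0\}$, which have the following property. Given any neighborhood of $(-ie_N,e_N)$ in $\C^{2N}$, there is a continuous map $(z,Y)\mapsto(\zeta,\theta)$ from $\overline{\C_+}\times[-1,1]^n$ into it, holomorphic in $z$, with $\theta\cdot\theta=1$. For $z=\mp i\xi$ this map satisfies $|\zeta+ie_N|+|\theta-e_N|=O(\xi^{-\gamma_0})$ and
\begin{equation}\label{eq:rays}
x_\pm(X)-\zeta=\sigma_\pm S(X)\,\theta+O(\xi^{-1}),\qquad
\theta\cdot\partial_jx_\pm(X)=\sigma_\pm\partial_jS(X)+O(\xi^{-1}),
\end{equation}
where $X:=X_\pm(\xi^{-\gamma}Y,\log\xi)$ and $S:=S_\pm(\cdot,\log\xi)$.
\end{lemma}

We keep the abbreviations $X$ and $S$, and we put $w:=x'-X$. Note that $X=O(\xi^{-\gamma_0})$.

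We also need the complex distance $\varrho(x,\zeta):=\sqrt{(x-\zeta)\cdot(x-\zeta)}$, with the principal root. For $x\in\overline\Om\setminus D$ and $\zeta=-i\sigma e_N$ with $0\leq\sigma\leq1$, its square is $|x|^2-\sigma^2+2i\sigma x_N$. By (H2), this number is nonzero and has nonnegative real part. So the segment $[0,-ie_N]$ has a bounded convex neighborhood $\mathcal V\subset\C^N$ on which $\varrho$ is holomorphic in $\zeta$, with $|\varrho|\geq c$ and $|\arg\varrho|<\pi/3$ for all $x\in\overline\Om\setminus D$. We apply Lemma \ref{lem:rays} so that $\zeta$ takes its values in $\mathcal V$ and $\theta$ is bounded.

For $\zeta=-ie_N$, (H2) shows that $|\arg\varrho|<\pi/4$ except at $P_\pm$, where $\varrho=1\pm i$. Consequently,
\begin{equation}\label{eq:decay}
\re\big(e^{\pm i\pi/4}\varrho(x,-ie_N)\big)>0\qquad\hbox{for } x\in\overline\Om\setminus D,\ x\neq P_\pm .
\end{equation}

\subsection{Gaussian packets and their superposition}

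Define
\[
Q_{1,j}:=e^{\pm i\pi/4}\kappa_j^\pm\pm i\sqrt2\,\varsigma_j^\pm,\qquad Q_{2,j}:=Q_{1,j}+g_j^\pm/\sqrt2 .
\]
Their real parts are $\kappa_j^\pm/\sqrt2$ and $(1-\kappa_j^\pm)/\sqrt2$, which are positive by (H3). Moreover $Q_{1,j}=Q_{2,j}$ when $\gamma_j=1/4$. For $m=1,2$, we introduce the packets
\[
\cG_m:=1_{\cC_\pm}\exp\Big(\pm i\sqrt2\,\lambda S(x')-k\nu-\frac\lambda2\sum_jQ_{m,j}w_j^2\Big).
\]
We call a function of $(x,\xi,Y)$ \emph{negligible} if it is the sum of a function bounded by $C\xi^{-\eps}1_{\cC_\pm}e^{-c\lambda(\nu+|w|^2)}$ and a function of norm $O(e^{-c\lambda})$ in $U$. Since $|x'|\leq|w|+C\xi^{-\gamma_0}$, the function
\begin{equation}\label{eq:negl}
(1+\lambda\nu)\,(|x'|+\nu+\xi^{-\gamma_0})\,1_{\cC_\pm}e^{-c\lambda(\nu+|w|^2)}
\end{equation}
is negligible.

On $\partial D$, the two packets describe a plane wave and the complex conjugate of a point source.

\begin{lemma}\label{lem:phases}
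Let $\lambda\psi_1(x'):=ik\,\theta\cdot(x_\pm(x')-\zeta)$ and $\lambda\psi_2(x'):=-k\,\overline{\varrho(x_\pm(x'),\zeta)}$. If $\delta$ is small, then for $|x'|<\delta$ and $m=1,2$,
\[
e^{\lambda\psi_m}=\exp\Big(\pm i\sqrt2\,\lambda S-\frac\lambda2\sum_jQ_{m,j}w_j^2\Big)+O\big(\xi^{-\eps}e^{-c\lambda|w|^2}\big).
\]
\end{lemma}

\begin{proof}
At $x'=X$, \eqref{eq:rays} gives $\varrho=(1\pm i)S+O(\xi^{-1})$ and $\partial_j[\varrho(x_\pm(\cdot),\zeta)]=(1\pm i)\partial_jS+O(\xi^{-1})$. We also have $ik\sigma_\pm=-k(1\mp i)=\pm i\sqrt2\,\lambda$. So, for both values of $m$, the function $\psi_m\mp i\sqrt2\,S$ and its gradient are $O(\xi^{-1})$ at $X$.

The Hessian of $\psi_m$ is a smooth function of $(x',\zeta,\theta)$. At $(0,-ie_N,e_N)$ it is diagonal, with entries
\[
-e^{\pm i\pi/4}\kappa_j^\pm\quad(m=1),\qquad
-e^{\mp i\pi/4}\Big(\frac1{1\mp i}-\kappa_j^\pm\Big)\quad(m=2).
\]
In both cases the entry equals $-Q_{m,j}\pm i\sqrt2\,\varsigma_j^\pm$. Thus $\re\psi_m$ is uniformly concave on $\{|x'|<\delta\}$ for small $\delta$. Since $S$ is real, we obtain $|e^{\lambda\psi_m}|\leq Ce^{-2c\lambda|w|^2}$. This proves the claim for $|w|\geq\lambda^{-1/2}\log\lambda$.

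For smaller $|w|$ we have $|x'|\leq C\xi^{-\gamma_0}\log\xi$. The coefficients of $S$ grow at most like a power of $\log\xi$, so the Hessian of $\psi_m\mp i\sqrt2\,S$ is $-\diag(Q_{m,j})+O(\xi^{-\eps})$ in this region. Taylor's formula at $X$ finishes the proof.
\end{proof}

The two packets have different shapes in the directions where $\gamma_j<1/4$. In these directions, however, the centers $X$ spread over a distance $\xi^{-\gamma_j}$, which is much larger than the width $\xi^{-1/4}$ of a packet. The difference therefore disappears after integration in $Y$. Fix a real function $u\in C_c^\infty((-1,1)^n)$, $u\not\equiv0$, and define the \emph{beam}
\begin{equation}\label{eq:Phi}
\Phi_\pm(\xi):=\xi^{N/4-\Gamma/2}\int u(Y)\,\cG_1\,dY .
\end{equation}

\begin{lemma}\label{lem:super}
We have $\|\Phi_\pm(\xi)\|_U\asymp1$. For $m=1,2$ there are constants $c_{m,\pm}\neq0$ such that, for every negligible function $\mathcal R$,
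\[
\xi^{N/4-\Gamma/2}\int u(Y)(\cG_m+\mathcal R)\,dY=c_{m,\pm}\Phi_\pm(\xi)+O(\xi^{-\eps})\quad\hbox{in } U .
\]
\end{lemma}

\begin{proof}
On the ball $|r|<\xi^{-\gamma_0/2}$, the Jacobian matrix of $X_\pm(\cdot,\log\xi)$ is $\diag(\beta_j^\pm)+O(\xi^{-\eps})$. So this map is a diffeomorphism from the ball onto a set containing $\{|x'|<c\xi^{-\gamma_0/2}\}$. Outside that set $\lambda|w|^2\geq c\xi^{1/4}$, and all contributions are $O(\xi^{-\infty})$.

Inside it, write $x'=X_\pm(\xi^{-\gamma}Y',\log\xi)$ and put $\Lambda:=\diag(\xi^{1/4-\gamma_j})$. Then
\[
dx'\asymp\xi^{-\Gamma}dY',\qquad\lambda^{1/2}w=\big(\diag(\beta_j^\pm)+O(\xi^{-\eps})\big)\Lambda(Y'-Y).
\]
With $\mathsf g_m(Y):=\exp\big(-\frac12\sum_jQ_{m,j}(\beta_j^\pm Y_j)^2\big)$, we get, up to an exponentially small term,
\[
\cG_m+\mathcal R=e^{\pm i\sqrt2\lambda S-k\nu}\,\mathsf g_m\big(\Lambda(Y'-Y)\big)+O\big(\xi^{-\eps}e^{-c\lambda\nu-c|\Lambda(Y'-Y)|^2}\big).
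\]
The normalization in \eqref{eq:Phi} is $\xi^{N/4-\Gamma/2}=\xi^{1/4}\,\xi^{\Gamma/2}\det\Lambda$. When we take the norm in $U$, the factor $\xi^{1/4}$ compensates the integration in $\nu$, and $\xi^{\Gamma/2}$ compensates the Jacobian. By Young's inequality, the remainder then contributes $O(\xi^{-\eps})$.

It remains to study, in $L^2(\R^n)$, the functions
\[
I_m(Y'):=\det\Lambda\int u(Y)\,\mathsf g_m\big(\Lambda(Y'-Y)\big)\,dY ,
\]
whose norms outside the range of $Y'$ are $O(\xi^{-\infty})$. The Fourier transform of $I_m$ is $\mathcal Fu(\varpi)\,\mathcal F\mathsf g_m(\Lambda^{-1}\varpi)$. We have $\Lambda^{-1}=\pi_0+O(\xi^{-\eps})$, where $\pi_0$ is the projection on the coordinates with $\gamma_j=1/4$. Hence $\mathcal FI_m$ converges in $L^2$, at the rate $\xi^{-\eps}$, to $\mathcal Fu(\varpi)\,\mathcal F\mathsf g_m(\pi_0\varpi)$. The two limits are nonzero. They are proportional, because $Q_{1,j}=Q_{2,j}$ when $\gamma_j=1/4$. Both assertions follow.
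\end{proof}

\subsection{The primal variable: plane waves}

Take $\chi_0\in C_c^\infty(\{|x'|<\delta\})$ with $\chi_0=1$ for $|x'|\leq\delta/2$. By (H1) and (H2), we can choose a real function $\chi\in C_c^\infty(\mathcal O)$, equal to one near $\overline D$, whose support is so close to $\overline D$ that:
\begin{itemize}
\item $\chi=0$ on the two sets $\{|x'|\leq\delta,\ \delta/2\leq\nu\leq\delta\}$;
\item $|x_N|\leq1-c$ on the part of $\supp\chi$ outside the two sets $\{|x'|<\delta/2,\ |\nu|<\delta/2\}$.
\end{itemize}

For $z\in\overline{\C_+}$, the plane wave $\mathsf p(x):=\exp(ik\,\theta\cdot(x-\zeta))$ solves $(-\Delta-z)\mathsf p=0$. Near $P_\pm$ it equals $\mathsf p_\pm(x')e^{\pm ik\theta_N\nu}$, where $\mathsf p_\pm:=\mathsf p\circ x_\pm$. For $z=\mp i\xi$ it grows with $\nu$, so we modify it inside $\om$. The function
\[
J_\pm(\sigma):=\pm i\,e^{-\sigma}+(1\mp i)\,e^{\pm i\sigma}
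\]
satisfies
\begin{equation}\label{eq:J}
J_\pm(0)=J_\pm'(0)=1,\qquad J_\pm''-J_\pm=-2(1\mp i)e^{\pm i\sigma}.
\end{equation}
We set
\[
W_Y(z):=\chi\mathsf p+\sum_\pm1_{\cC_\pm}\chi\chi_0\,\mathsf p_\pm\Big(J_\pm(\pm ik\theta_N\nu)-e^{\pm ik\theta_N\nu}\Big),\qquad
W(z):=\int u(Y)W_Y(z)\,dY .
\]
By \eqref{eq:J}, the added terms vanish to second order at $\nu=0$. So $W_Y$ is of class $C^{1,1}$, with compact support in $\mathcal O$. Moreover $(A-z)W_Y$ vanishes in $D$, and hence $(A-z)W_Y=BF_Y$ with $F_Y\in U$. The function $W$ has the continuity, holomorphy and growth required in Proposition \ref{prop:match}, and $F=\int uF_Y\,dY$.

\begin{lemma}\label{lem:primal}
For $z=\mp i\xi$ we have $F_Y=-2(1\mp i)\,z\,(\cG_1+\mathcal R)$, where $\mathcal R$ is negligible.
\end{lemma}

\begin{proof}
We have $|\mathsf p(x)|=\exp\big(\lambda((\pm x_N-1)/\sqrt2+o(1))\big)$, uniformly in $\Om$. In the opposite box $\cC_\mp$ we have $|\mathsf p_\mp|\leq e^{-\lambda}$, and the factors depending on $\nu$ are $O(e^{2\delta\lambda})$. Each derivative costs at most a factor $C\lambda$. By the choice of $\chi$, it follows that $F_Y=O(e^{-c\lambda})$ on $\om\setminus\cC_\pm$.

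In $\cC_\pm$ we have $W_Y=\chi\chi_0\widetilde W+\chi(1-\chi_0)\mathsf p$, where $\widetilde W:=\mathsf p_\pm J_\pm(\pm ik\theta_N\nu)$. The second term is $O(e^{-c\lambda})$ together with its derivatives. The two exponentials in $J_\pm$ are $e^{-\bar k\theta_N\nu}$ and $e^{-k\theta_N\nu}$, and both decay. Since $\mathsf p_\pm=e^{\lambda\psi_1}$, Lemma \ref{lem:phases} gives $|\widetilde W|\leq Ce^{-c\lambda(\nu+|w|^2)}$. As $\chi\chi_0=1$ near $P_\pm$, we obtain $F_Y=(-\Delta-z)\widetilde W+O(e^{-c\lambda})$ in $\cC_\pm$.

In the coordinates $(x',\nu)$, the Laplacian is $\partial_\nu^2+\sum_j(\partial_j-\partial_jh_\pm\,\partial_\nu)^2$. We have $\nabla h_\pm=O(|x'|)$ and $\nabla\psi_1=O(|x'|+\xi^{-\gamma_0})$. So the sum over $j$, applied to $\widetilde W$, is bounded by
\[
C\big(\lambda^2(|x'|+\xi^{-\gamma_0})^2+\lambda\big)e^{-c\lambda(\nu+|w|^2)},
\]
which is $\xi$ times a negligible function. Finally,
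\[
(-\partial_\nu^2-z)\widetilde W=z\,\mathsf p_\pm\,(\theta_N^2J_\pm''-J_\pm)(\pm ik\theta_N\nu).
\]
Since $\theta_N=1+O(\xi^{-\gamma_0})$, the result follows from \eqref{eq:J}, \eqref{eq:negl} and Lemma \ref{lem:phases}.
\end{proof}

\subsection{The dual variable: point sources}

The form $\cL$ will evaluate a state at the complex points $\zeta(z,Y)$. For $|\arg\varkappa|\leq3\pi/4$, a fundamental solution of $-\Delta+\varkappa^2$ is
\[
G_\varkappa(\varrho):=(2\pi)^{-N/2}(\varkappa/\varrho)^{N/2-1}K_{N/2-1}(\varkappa\varrho),
\]
where $\varrho$ is the distance to the pole and the modified Bessel function $K_{N/2-1}$ is continued analytically in its argument. For $|\arg\varrho|<\pi/3$ and $|\varrho|\asymp1$ we have, as $|\varkappa|\to\infty$,
\begin{equation}\label{eq:bessel}
G_\varkappa(\varrho)=c_N\,\varkappa^{(N-3)/2}\varrho^{-(N-1)/2}e^{-\varkappa\varrho}\big(1+O(|\varkappa|^{-1})\big),\qquad c_N>0 .
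\end{equation}
The derivative has the corresponding expansion. Indeed these expansions hold on closed subsectors of $|\arg(\varkappa\varrho)|<3\pi/2$; see \cite[\S10.40]{NIST}.

For $z\in\overline{\C_+}\setminus\{0\}$, $\zeta\in\mathcal V$ and $y\in D(A)$, put
\[
\mathcal E^\pm(z,\zeta)y:=\int_{\partial D}\big(G^\pm\partial_{\mathbf n}y-y\,\partial_{\mathbf n}G^\pm\big),\qquad
G^\pm(x):=G_{\pm ik}\big(\varrho(x,\zeta)\big),
\]
where $\mathbf n$ is the outer normal of $D$. Suppose that $(-\Delta-z)y=0$ in $D$. For real $\zeta$ near the origin, Green's formula gives $\mathcal E^+y=\mathcal E^-y=y(\zeta)$. By analytic continuation in $\zeta$,
\begin{equation}\label{eq:Epm}
\mathcal E^+(z,\zeta)y=\mathcal E^-(z,\zeta)y\qquad\forall\zeta\in\mathcal V .
\end{equation}
We define
\[
\cL(z):=z\int u(Y)\,\mathcal E^+\big(z,\zeta(z,Y)\big)\,dY,\qquad\cL(0):=0 .
\]
As $z\to0$, the kernels are $O(|\log|z||)$ on $\partial D$. Together with \eqref{eq:bessel}, this shows that $\cL$ has the continuity, holomorphy and growth required in Proposition \ref{prop:match}. Let $\Psi$ be given by \eqref{eq:Psi}.

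\begin{lemma}\label{lem:dual}
For $z=\mp i\xi$ we have $\Psi=c_\pm\,\xi^{1+(N-3)/4}\int u(Y)(\cG_2+\mathcal R)\,dY$, where $c_\pm\neq0$ and $\mathcal R$ is negligible.
\end{lemma}

\begin{proof}
Let $f\in U$ and $y:=(A-z)^{-1}Bf$. Then $\|y\|_{L^2(\Om)}\leq C\|f\|_U$ and $(-\Delta-z)y=0$ in $D$. By \eqref{eq:Epm} we may compute $\cL(z)y$ with the kernel $G^\pm=G_{\bar k}(\varrho)$. Green's formula in $\mathcal O\setminus\overline D$ gives
\[
\mathcal E^\pm y=\int_\om\chi G^\pm f\,dx-\int_\om y\,(-\Delta-z)(\chi G^\pm)\,dx .
\]
Since $\zeta\to-ie_N$, \eqref{eq:decay} and \eqref{eq:bessel} show that $G^\pm$ and $\nabla G^\pm$ are $O(e^{-c\lambda})$ on $\overline\Om\setminus D$, away from any fixed neighborhood of $P_\pm$. The integrand of the last integral is supported in $\supp\nabla\chi$, so this integral is $O(e^{-c\lambda})\|f\|_U$. Recalling the weight in the inner product of $U$, we obtain
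\[
\Psi=\bar z\int u(Y)\,1_{\cC_\pm}\rho_0^{-2}\,\overline{G^\pm}\,dY+O(e^{-c\lambda})\quad\hbox{in } U .
\]
In $\cC_\pm$, each of the quantities $\varrho-(1\pm i)$, $\partial_\nu\varrho-1$ and $\rho_0-\rho_0(P_\pm)$ is $O(|x'|+\nu+\xi^{-\gamma_0})$. In particular,
\[
-k\bar\varrho=\lambda\psi_2(x')-k\nu\big(1+O(|x'|+\nu+\xi^{-\gamma_0})\big).
\]
For small $\delta$, \eqref{eq:bessel}, \eqref{eq:negl} and Lemma \ref{lem:phases} then give
\[
1_{\cC_\pm}\rho_0^{-2}\,\overline{G^\pm}=c_N\,\rho_0(P_\pm)^{-2}\,k^{(N-3)/2}(1\mp i)^{-(N-1)/2}(\cG_2+\mathcal R)
\]
with $\mathcal R$ negligible, which proves the lemma.
\end{proof}

By Lemmas \ref{lem:super}, \ref{lem:primal} and \ref{lem:dual}, the relations \eqref{eq:match} hold with $b_1=1+\Gamma/2-N/4$ and $b_2=b_1+(N-3)/4$. Proposition \ref{prop:match} therefore gives the following result.

\begin{proposition}\label{prop:beam}
Under \textup{(H1)--(H3)}, the beams \eqref{eq:Phi} satisfy \eqref{eq:limit} for some $\be\neq0$, $\vartheta\in\R$ and $C_\pm\neq0$.
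\end{proposition}

\section{Back to the time variable: proof of Theorem \ref{th:main}}
\label{sec:proof}

Fix $\chi_1\in C_c^\infty(1,2)$, real-valued, with $\int\chi_1(\xi)\,d\xi/\xi=1$. For small $\tau>0$, put $R:=1/(6\tau^2)$ and
\[
\Xi_\tau(\cdot,s):=\int\chi_1(\xi/R)\,\xi^{-i\vartheta}e^{\mp i\xi s}\,\Phi_\pm(\xi)\,d\xi,\qquad
\mathcal B_\tau:=\{x\in\om:|x-P_\pm|<\tau^{\gamma_0}\}\times(\tau,2\tau).
\]

\begin{lemma}\label{lem:test}
As $\tau\to0$,
\[
\|\Xi_\tau\|_{L^2(\om\times\R)}\leq C\tau^{-1},\qquad
\|\Xi_\tau\|_{L^1(\mathcal B_\tau)}\leq C\tau^\Gamma,\qquad
\|\Xi_\tau\|_{L^2((\om\times\R)\setminus\mathcal B_\tau)}\to0 .
\]
\end{lemma}

\begin{proof}
The first bound follows from Plancherel's theorem and $\|\Phi_\pm\|\asymp1$. If $x\in\cC_\pm$ and $|x-P_\pm|\geq\tau^{\gamma_0}$, then $\lambda(\nu+|w|^2)\geq c\tau^{-1/2}$ for $\xi\in[R,2R]$. By Plancherel's theorem again, such points contribute $O(\tau^\infty)$ to the $L^2$-norm.

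Now let $x\in\cC_\pm$ with $|x-P_\pm|<\tau^{\gamma_0}$. Write $\cG_1=e^{\pm i\Sigma}\mathcal A$, where
\[
\Sigma(\xi):=\sqrt{2\xi}\,S_\pm(x',\log\xi),\qquad\mathcal A:=\exp\Big(-k\nu-\frac\lambda2\sum_jQ_{1,j}w_j^2\Big).
\]
For such $x'$ and $\xi\in[R,2R]$, the function $S_\pm-1$ and its derivatives in $\ell$ are $o(1)$. Hence
\[
\Sigma'(\xi)=\frac{1+o(1)}{\sqrt{2\xi}}\in[1.2\,\tau,\,1.8\,\tau],\qquad\Sigma^{(m)}(\xi)=O(R^{1/2-m}).
\]
Since $\partial_\xi^mX=O(R^{-m})$, we also have $|\partial_\xi^m\mathcal A|\leq C_mR^{-3m/4}e^{-c\lambda(\nu+|w|^2)}$.

Cover $[R,2R]$ by $O(R^{1/4})$ intervals of length $R^{3/4}$, with centers $\xi_l\in[R,2R]$, and take a smooth partition of unity at this scale. This gives a decomposition $\Xi_\tau=\sum_l\int u(Y)\,\Xi_{l,Y}\,dY$. Let $X_l$ and $s_l(x')$ be the values of $X$ and $\Sigma'$ at $\xi_l$. On the $l$-th interval we have $|X-X_l|\leq CR^{-1/4}$, and the derivative of order $m\geq1$ of $\Sigma(\xi)-s_l\xi$ is $O(R^{-3m/4})$. Integrating by parts in $\xi$, we find, for every $m$,
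\[
|\Xi_{l,Y}(x,s)|\leq C_m\,R^{N/4-\Gamma/2}\,e^{-c\sqrt R(\nu+|x'-X_l|^2)}\,\frac{R^{3/4}}{\big(1+R^{3/4}|s-s_l(x')|\big)^m}.
\]
If $s\notin(\tau,2\tau)$, then $R^{3/4}|s-s_l|\geq cR^{1/4}$, and the third assertion follows. Finally, we integrate in $s$, $\nu$, $x'$ and $Y$, and sum over $l$. This bounds the $L^1$-norm by
\[
CR^{N/4-\Gamma/2}\,R^{-1/2}\,R^{-n/4}\,R^{1/4}=CR^{-\Gamma/2}\leq C\tau^\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\be$ be given by Proposition \ref{prop:beam}, and define
\[
\mathcal N:=\{y_0\in L^2(\Om):(\cS y_0,\be)=0\}.
\]
Since $\cS$ has dense range, the bounded complex-linear form $y_0\mapsto(\cS y_0,\be)$ is not zero. It is therefore not zero on real-valued data either. So $\mathcal N$ is a proper closed subspace, in the real as well as in the complex setting.

Let $y_0\notin\mathcal N$, and let $V$ be as in Proposition \ref{prop:asym}. By \eqref{eq:asym} and \eqref{eq:limit}, the function
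\[
\xi\longmapsto\mp i\xi^{1+i\vartheta}\big(\hat V(\mp i\xi),\Phi_\pm(\xi)\big)_U-\overline{C_\pm}\,(\cS y_0,\be)
\]
belongs to $L^2((\xi_0,\infty),d\xi/\xi)$. Parseval's formula then gives, as $\tau\to0$,
\[
\int_0^\infty(V,\Xi_\tau)_U\,ds=\int\chi_1(\xi/R)\,\xi^{i\vartheta}\big(\hat V(\mp i\xi),\Phi_\pm(\xi)\big)_U\,d\xi
\longrightarrow\pm i\,\overline{C_\pm}\,(\cS y_0,\be)\neq0 .
\]
By the last assertion of Lemma \ref{lem:test}, there is $c_0>0$ such that, for small $\tau$,
\begin{equation}\label{eq:pair}
\iint_{\mathcal B_\tau}|v(x,T-s)|\,|\Xi_\tau(x,s)|\,dx\,ds\geq c_0 .
\end{equation}

Let $2\leq p\leq\infty$, and let $p'$ be the conjugate exponent. Interpolation between the first two bounds of Lemma \ref{lem:test} gives
\[
\|\Xi_\tau\|_{L^{p'}(\mathcal B_\tau)}\leq C\tau^{\Gamma(1-2/p)-2/p}.
\]
With \eqref{eq:pair} and H\"older's inequality, this proves (i).

For $p=2+2/\Gamma$ the exponent in \eqref{eq:main} is zero. Summing the $p$-th powers over $\tau=2^{-m}$ gives $v\notin L^p(q_T)$, and (ii) follows.

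Finally, \eqref{eq:pair} and Lemma \ref{lem:test} give
\[
c_0\leq C\tau^{-1}\|v-\tilde v\|_{L^2(q_T)}+C\tau^\Gamma\|\tilde v\|_{L^\infty(q_T)}.
\]
Taking $\tau=c_1(1+\|\tilde v\|_{L^\infty})^{-1/\Gamma}$ with $c_1$ small proves (iii).
\end{proof}

\begin{remark}\label{rem:energy}\rm
The beams can carry almost all the high-frequency energy of the control. By \eqref{eq:asym} and \eqref{eq:limit}, as $R\to\infty$ and with $z=\mp i\xi$,
\[
\int_R^{2R}\|z\hat V\|^2\frac{d\xi}\xi\to\|\cS y_0\|^2\log2,\qquad
\int_R^{2R}\big\|z\hat V-C_\pm^{-1}\xi^{-i\vartheta}\Phi_\pm\big\|^2\frac{d\xi}\xi\to\|\cS y_0-\be\|^2\log2 .
\]
Since $\cS$ has dense range, the ratio of the second limit to the first is arbitrarily small for suitable complex-valued data. The proof of Lemma \ref{lem:test} shows that, in the original scale, the beam reaches the frequency $\xi$ at the time $T-t\approx a/\sqrt{2\xi}$. This corresponds to the phase $a^2/(2(T-t))$. At that time its width is of order $T-t$ in the normal direction and $(T-t)^{2\gamma_j}$ along the $j$-th coordinate defined by $X_\pm$.
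\end{remark}

\section{Concluding remarks and Perspectives}
\label{sec:concl}

In dimension $N\geq2$, the final singularity of the control of minimal norm can affect its amplitude as well as its frequency. Under (H1)--(H3) the control focuses on the two ends of a billiard orbit of the uncontrolled region. The rate of focusing depends only on the length of this orbit and on the curvatures at its ends. It does not depend on $\Om$, $T$ or $\rho_0$. For space-time finite element methods such as that of \cite{MS}, the scales of Remark \ref{rem:energy} indicate where a mesh should be refined.

Several questions remain open. We have not proved that $|v|\leq C(T-t)^{-\Gamma}$, since other parts of $\partial\om$ or other high-frequency components might produce a faster growth. The case of a ball is excluded from (H2). It corresponds to $g_j^\pm=-1$, for which \eqref{eq:gamma} would give $\Gamma=0$.

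The results of Section \ref{sec:freq} hold for every $\om$, so only the construction of $W$ and $\cL$ depends on the geometry. When $\om$ is a small ball, natural candidates are the orbits joining $\partial\om$ to $\partial\Om$, and the construction would have to include a reflection. Boundary controls also remain to be studied.

Finally, invariance under time translations is essential in Section \ref{sec:freq}. Our proof therefore does not cover the weights $\rho_0=(T-t)^{3/2}\exp(K/(T-t))$ used in the experiments of \cite{MS}. For these weights, the corresponding question is whether the normalized control $\rho_0v$ is bounded.

\section{Appendix: proof of Lemma \ref{lem:rays}}

The rays will be the normals of a complex hypersurface. We first choose its quadratic part, then its higher-order terms, and then the parametrization by $(z,Y)$. The following lemma is used twice.

\begin{lemma}\label{lem:poly}
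Let $c_\pm\in\C\setminus\{0\}$ and let $q_\pm$ be real polynomials. There is a complex polynomial $P$ such that $\im\big(c_\pm P(\ell\mp i\pi/2)\big)=q_\pm(\ell)$ for all $\ell\in\R$ and both signs.
\end{lemma}

\begin{proof}
We absorb $|c_\pm|$ into $q_\pm$ and a common phase into $P$. We may thus assume that $c_\pm=e^{\pm i\sigma}$ with $\sigma\in\R$. Write $P=P_1+iP_2$ with real polynomials $P_1,P_2$. By Taylor's formula, the equations read
\[
\cos\big(\sigma-\tfrac\pi2\partial_\ell\big)P_2\pm\sin\big(\sigma-\tfrac\pi2\partial_\ell\big)P_1=q_\pm .
\]
Their sum and difference are separate equations for $P_2$ and $P_1$. Each of the two operators is a nonzero real power series in $\partial_\ell$, hence a power of $\partial_\ell$ times an invertible series. So each maps the real polynomials onto themselves.
\end{proof}

\subsection{The linear problem and the exponents}

Fix $j$ and drop it from the notation. Let $\mu:=\sqrt{g^+g^-}$. By \eqref{eq:gamma},
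\begin{equation}\label{eq:mu}
\cos\pi\gamma-\sin\pi\gamma=\sqrt{1-\sin2\pi\gamma}=\mu .
\end{equation}
By (H3), there are nonzero real numbers $\beta^\pm$ with $g^\pm\beta^\pm=\mu\beta^\mp$. Indeed, take $\beta^+=1$, and take $\beta^-=g^+/\mu$ if $\mu>0$ and $\beta^-=1$ if $\mu=0$. Put
\[
\eta^0:=\tfrac12\big[(1-i)e^{-i\pi\gamma/2}\beta^++(1+i)e^{i\pi\gamma/2}\beta^-\big].
\]
By \eqref{eq:mu},
\[
\re\big(e^{\pm i\pi\gamma/2}\eta^0\big)=\tfrac12(\beta^\pm+\mu\beta^\mp)=(1-\kappa^\pm)\beta^\pm .
\]
In particular $\eta^0\neq0$. The nonzero numbers $\mathsf m^\pm:=\beta^\pm e^{\mp i\pi\gamma/2}/\eta^0$ satisfy $(1-i)\mathsf m^++(1+i)\mathsf m^-=2$. This relation says that $(1-\mathsf m^+)/\sigma_+=(1-\mathsf m^-)/\sigma_-$. Let $\mathsf b$ be the common value. Restoring the index, we have
\begin{equation}\label{eq:lin}
\mathsf m_j^\pm=1-\sigma_\pm\mathsf b_j,\qquad
\re\frac1{\mathsf m_j^\pm}=1-\kappa_j^\pm,\qquad
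\mathsf m_j^\pm e^{\pm i\pi\gamma_j/2}\eta_j^0=\beta_j^\pm .
\end{equation}

\subsection{The phase}

Fix an integer $m_0>1/\gamma_0$. For $\eta\in\C^n$ near the origin, let
\[
f(\eta):=\frac12\sum_j\mathsf b_j\eta_j^2+\sum_{3\leq|\alpha|\leq m_0}f_\alpha\eta^\alpha,\qquad
\zeta(\eta):=(\eta,-i+f(\eta)),\qquad
\theta(\eta):=\frac{(-\nabla f,1)}{\sqrt{1+\nabla f\cdot\nabla f}} .
\]
Then $\theta\cdot\theta=1$ and $\theta\cdot\partial_j\zeta=\theta\cdot\partial_j\theta=0$. Consider the equation
\begin{equation}\label{eq:formal}
x_\pm(x')=\zeta(\eta)+d\,\theta(\eta).
\end{equation}
At $(\eta,d)=(0,\sigma_\pm)$, the right-hand side equals $P_\pm$ and has the invertible differential $\diag(\mathsf m_1^\pm,\dots,\mathsf m_n^\pm,1)$. So \eqref{eq:formal} has a unique solution $(\eta_\pm(x'),d_\pm(x'))$ in formal power series with this constant term. The series $\eta_\pm$ has linear part $(x_j/\mathsf m_j^\pm)_j$ and is invertible. The coefficients of $\eta_\pm$, $\eta_\pm^{-1}$ and $d_\pm$ are polynomials in the $f_\alpha$. Differentiating \eqref{eq:formal} and multiplying by $\theta$, we get
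\begin{equation}\label{eq:grad}
\theta(\eta_\pm)\cdot\partial_jx_\pm=\partial_jd_\pm .
\end{equation}

The last component of \eqref{eq:formal} gives $d_\pm=\sigma_\pm-\frac12\sum_j(\pm\kappa_j^\pm+\mathsf b_j/\mathsf m_j^\pm)x_j^2+O(|x'|^3)$. Since $\sigma_\pm^2=\pm2i$, this can be written
\[
\frac{d_\pm}{\sigma_\pm}=1-\frac14\sum_j\Big[(1\mp i)\kappa_j^\pm\mp i\Big(\frac1{\mathsf m_j^\pm}-1\Big)\Big]x_j^2+O(|x'|^3).
\]
By \eqref{eq:lin}, the brackets are real.

Suppose that we add $c\,\eta^\alpha$ to $f$, with $|\alpha|\geq3$. The series $d_\pm$ is the value of $\pm\varrho(x_\pm(x'),\zeta(\eta))$ at $\eta=\eta_\pm$, which is a critical point in $\eta$. This function changes by $-c\,\eta^\alpha$ plus terms of higher degree. The critical point moves by $O(|x'|^{|\alpha|-1})$, which affects the critical value only in degrees at least $2|\alpha|-2>|\alpha|$. Hence $d_\pm$ changes by
\[
-c\,(\mathsf m^\pm)^{-\alpha}(x')^\alpha+O(|x'|^{|\alpha|+1}).
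\]
By induction on $|\alpha|$ and Lemma \ref{lem:poly}, we can therefore choose polynomials $f_\alpha=f_\alpha(L)$ with the following property. For $L=\ell\mp i\pi/2$ and $\ell\in\R$, the Taylor polynomial of degree $m_0$ of $d_\pm/\sigma_\pm$ is real. This polynomial is $S_\pm(x',\ell)$.

\subsection{The parametrization}

We look for a polynomial map
\[
\Pi(r,L):=(\eta_j^0r_j)_j+\sum_{2\leq|\alpha|\leq m_0}\Pi_\alpha(L)\,r^\alpha
\]
such that, for $L=\ell\mp i\pi/2$, the series $r\mapsto\eta_\pm^{-1}\big(\Pi(e^{\pm i\pi\gamma/2}r,L)\big)$ is real up to degree $m_0$. Here $e^{\pm i\pi\gamma/2}r$ stands for $(e^{\pm i\pi\gamma_j/2}r_j)_j$. By \eqref{eq:lin}, the linear part of this series is $(\beta_j^\pm r_j)_j$. In its $j$-th component, the coefficient of $r^\alpha$ is
\[
\mathsf m_j^\pm\,e^{\pm i\pi(\gamma\cdot\alpha)/2}\,\Pi_{\alpha,j}(\ell\mp i\pi/2)
\]
plus a polynomial in $\ell$ determined by $f$ and by the terms of $\Pi$ of lower degree. Lemma \ref{lem:poly} therefore gives the $\Pi_\alpha$ by induction. The resulting real Taylor polynomial is $X_\pm(r,\ell)$.

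Now take $\eta=\Pi(e^{\pm i\pi\gamma/2}r,\ell\mp i\pi/2)$ and $X=X_\pm(r,\ell)$. By \eqref{eq:formal} and \eqref{eq:grad}, the two functions
\[
x_\pm(X)-\zeta(\eta)-\sigma_\pm S_\pm(X,\ell)\,\theta(\eta),\qquad
\theta(\eta)\cdot\partial_jx_\pm(X)-\sigma_\pm\partial_jS_\pm(X,\ell)
\]
of $r\in\R^n$ vanish to order at least $m_0$ at $r=0$. They are fixed smooth functions of polynomials in $(r,\ell)$. For $\ell=\log\xi$ and $|r|\leq C\xi^{-\gamma_0}$, these polynomials stay close to their values at $r=0$, and their derivatives in $r$ are bounded by a power of $\ell$. By Taylor's formula, both functions are $O(\xi^{-m_0\gamma_0}\log^C\xi)=O(\xi^{-1})$.

For $z=\mp i\xi$ and $r=\xi^{-\gamma}Y$ we have $e^{\pm i\pi\gamma/2}r=z^{-\gamma}Y$ and $\ell\mp i\pi/2=\log z$. To obtain functions defined on all of $\overline{\C_+}$, we fix a large $z_0>0$ and evaluate $\zeta$ and $\theta$ with
\[
L=\log(z+z_0),\qquad\eta=\Pi\big((z+z_0)^{-\gamma}Y,L\big).
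\]
They are continuous in $(z,Y)$ and holomorphic in $z$. They satisfy $|\zeta+ie_N|+|\theta-e_N|\leq C|z+z_0|^{-\gamma_0}$ with $C$ independent of $z_0$, so they lie in the prescribed neighborhood when $z_0$ is large. On the imaginary axis, the shift by $z_0$ changes $\zeta$ and $\theta$ by $O(\xi^{-1})$. This proves \eqref{eq:rays} and Lemma \ref{lem:rays}. \qed

\begin{thebibliography}{99}

\bibitem{BK} F. Ben Belgacem and S. M. Kaber, On the Dirichlet boundary controllability of the one-dimensional heat equation: semi-analytical calculations and ill-posedness degree, \emph{Inverse Problems} 27 (2011), 055012.

\bibitem{Boyer} F. Boyer, On the penalised HUM approach and its applications to the numerical approximation of null-controls for parabolic problems, \emph{ESAIM Proc.} 41 (2013), 15--58.

\bibitem{CGL} C. Carthel, R. Glowinski and J.-L. Lions, On exact and approximate boundary controllabilities for the heat equation: a numerical approach, \emph{J. Optim. Theory Appl.} 82 (1994), 429--484.

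\bibitem{DL} B. Dehman and G. Lebeau, Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time, \emph{SIAM J. Control Optim.} 48 (2009), 521--550.

\bibitem{Deschamps} G. A. Deschamps, Gaussian beam as a bundle of complex rays, \emph{Electron. Lett.} 7 (1971), 684--685.

\bibitem{ETS} S. Ervedoza and A. Tendani-Soler, On the reachable space for parabolic equations, arXiv:2507.15407.

\bibitem{EZ} S. Ervedoza and E. Zuazua, A systematic method for building smooth controls for smooth data, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1375--1401.

\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.

\bibitem{FCMS} E. Fern\'andez-Cara, R. Morales and D. A. Souza, Numerical null controllability of parabolic PDEs using Lagrangian methods, arXiv:2411.14031.

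\bibitem{FCM} E. Fern\'andez-Cara and A. M\"unch, Strong convergent approximations of null controls for the 1D heat equation, \emph{SeMA J.} 61 (2013), 49--78.

\bibitem{FCZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 17 (2000), 583--616.

\bibitem{Fuhrmann} P. A. Fuhrmann, \emph{Linear Systems and Operators in Hilbert Space}, McGraw-Hill, 1981.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{HKT} A. Hartmann, K. Kellay and M. Tucsnak, From the reachable space of the heat equation to Hilbert spaces of holomorphic functions, \emph{J. Eur. Math. Soc.} 22 (2020), 3417--3440.

\bibitem{HO} A. Hartmann and M.-A. Orsoni, Separation of singularities for the Bergman space and application to control theory, \emph{J. Math. Pures Appl.} 150 (2021), 181--201.

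\bibitem{HMW} R. Hunt, B. Muckenhoupt and R. Wheeden, Weighted norm inequalities for the conjugate function and Hilbert transform, \emph{Trans. Amer. Math. Soc.} 176 (1973), 227--251.

\bibitem{KR} J. B. Keller and S. I. Rubinow, Asymptotic solution of eigenvalue problems, \emph{Ann. Physics} 9 (1960), 24--75.

\bibitem{KL} H. Kogelnik and T. Li, Laser beams and resonators, \emph{Appl. Opt.} 5 (1966), 1550--1567.

\bibitem{KMR} V. A. Kozlov, V. G. Maz'ya and J. Rossmann, \emph{Elliptic Boundary Value Problems in Domains with Point Singularities}, American Mathematical Society, 1997.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{MiZ} S. Micu and E. Zuazua, Regularity issues for the null-controllability of the linear 1-d heat equation, \emph{Systems Control Lett.} 60 (2011), 406--413.

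\bibitem{MS} A. M\"unch and D. A. Souza, A mixed formulation for the direct approximation of $L^2$-weighted controls for the linear heat equation, \emph{Adv. Comput. Math.} 42 (2016), 85--125; arXiv:2402.06713.

\bibitem{MZ} A. M\"unch and E. Zuazua, Numerical approximation of null controls for the heat equation: ill-posedness and remedies, \emph{Inverse Problems} 26 (2010), 085018.

\bibitem{NIST} F. W. J. Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.

\bibitem{RR} M. Rosenblum and J. Rovnyak, \emph{Hardy Classes and Operator Theory}, Oxford University Press, 1985.

\bibitem{Schwartz} L. Schwartz, \emph{\'Etude des sommes d'exponentielles}, 2nd ed., Hermann, 1959.

\bibitem{SW} A. Strohmaier and A. Waters, Analytic properties of heat equation solutions and reachable sets, \emph{Math. Z.} 302 (2022), 259--274; arXiv:2006.05762.

\end{thebibliography}

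\end{document}
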